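# THE LIMITING RISK OF RIDGE AND RIDGELESS REGRESSION FROM TWO TRACE IDENTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the main theorem of *Spectral multiplicity entails sample-wise multiple descent*. The theorem determines the limiting bias and variance of ridge and minimum-norm regression for Gaussian features whose covariance has finitely many distinct eigenvalues. Deleting one column of the design expresses the bias of that coordinate through the variance term. Two exact trace identities then determine both limits: the first gives a monotone scalar equation and the second a linear one. The ridgeless case follows by comparison with an isotropic design, for every aspect ratio including the interpolation threshold. The only Gaussian computations are the mean and variance of a quadratic form and the mean of an inverse chi-squared variable. The proof uses no limit theorem for random matrices, no Gaussian min-max theorem, no convergence of derivatives and no estimate of extreme singular values.

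## 1 INTRODUCTION

The test error of least squares need not be monotone in the number of parameters (Belkin et al., 2019) or of samples (Nakkiran et al., 2021). Anonymous (n.d.), called the source paper below, explains sample-wise multiple descent through exact formulae for the limiting bias and variance. Its proof starts from the limiting spectral law of Silverstein & Bai (1995). It integrates the Stieltjes transform to a log-determinant and differentiates the limit twice, using the Arzelà–Ascoli theorem each time. A second variance formula comes from the convex Gaussian min-max theorem (CGMT) of Thrampoulidis et al. (2015), and the ridgeless limit rests on extreme eigenvalue estimates.

Equivalent formulae have several other proofs. Dobriban & Wager (2018), Wu & Xu (2020) and Richards et al. (2021) treat a random signal, building on the Marchenko–Pastur law and the theorem of Ledoit & Péché (2011). Richards et al. also reduce a fixed signal to a random one. Hastie et al. (2022) use the anisotropic local law of Knowles & Yin (2017) and reach the ridgeless estimator through the smallest singular value (Bai & Yin, 1993). Cheng & Montanari (2024) prove dimension-free estimates by a longer argument. The most compact rigorous derivation we know is that of Bach (2024). It rests on a deterministic equivalent for a product of two resolvents, which needs its own random matrix proof. These works cover more general models than ours. Our aim is a complete proof of the source theorem with as little machinery as possible.

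The closest argument is the derivation of Simon et al. (2023), which its authors describe as nonrigorous. They remove one eigenmode, fix the effective regularization by a conservation law, and obtain second moments by differentiating in the eigenvalues. Our first step is a rigorous form of their first two. It is also the classical argument of Silverstein & Bai (1995), run at a real point; see Yaskov (2016) for a short proof of the Marchenko–Pastur law in this spirit.

Several other ingredients are borrowed. Bartlett et al. (2020) delete columns to bound the variance, and Tsigler & Bartlett (2020) combine column deletion with sign flips to bound the bias from below. That an omitted feature acts as noise is familiar from Belkin et al. (2020). Our second trace identity is the usual splitting of the variance, found for example in Bach (2024). Comparing the square roots of the ridge and ridgeless biases follows Hastie et al. (2022). Block symmetry, the inverse Wishart mean, and the calculus behind Items 1 and 2 of the theorem all appear in the source paper.

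### 1.1 Problem Setup

**Data Distribution.** Fix distinct positive numbers $\lambda_1,\dots,\lambda_m$. The covariance $\Sigma\in\mathbb R^{d\times d}$ has eigenvalue $\lambda_i$ with multiplicity $d_i$ and spectral projection $\Pi_i$, where $d=\sum_i d_i$. The $n$ rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors. The responses are $\mathbf y=X\theta^*+\boldsymbol\epsilon$, with $\theta^*$ deterministic and $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n)$ independent of $X$. We take $\sigma>0$, since the bias does not depend on $\sigma$ and the variance vanishes at $\sigma=0$.

**Ridge Estimator and Minimum-Norm Estimator.** Both have the form $\hat\theta=L\mathbf y$. For ridge regression with penalty $\lambda>0$, $L=X^\top(n\lambda I_n+XX^\top)^{-1}$. For the minimum-norm estimator, indexed by $\lambda=0$, $L$ is the pseudo-inverse $X^+$.

**Asymptotic Regime.** An unadorned $\lim$ refers to
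$$n\to\infty,\qquad d_i/n\to z_i\in(0,\infty),\qquad \|\Pi_i\theta^*\|_2\to\eta_i .$$

### 1.2 Our Contributions

The formulae are known. What we contribute is the proof, which is simplified in three places.

1. One estimate for a deleted column, substituted into two trace identities, gives both the bias and the variance for $\lambda>0$ (Appendix B). This replaces the spectral law together with its differentiation or its two-resolvent extension.
2. The gap between the ridgeless and ridge variances is bounded by a constant times the same gap for an isotropic design, where it can be computed (Appendix C). This replaces the extreme eigenvalue estimates. Our argument covers every value of $\lim d/n$, whereas the equicontinuity lemmas of the source paper assume $\lim d/n>1$ for the bias and $\lim d/n\ne1$ for the variance.
3. The saddle point of the min-max problem is written down and checked (Appendix D.3). This replaces the CGMT.

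## 2 PRELIMINARIES

**Notation.** Let $\boldsymbol\lambda=(\lambda_i)$, $\mathbf z=(z_i)$ and $\mathbf q=(\eta_i^2/z_i)$ be column vectors in $\mathbb R^m$. Put $\gamma=\sum_i z_i$, $\lambda_-=\min_i\lambda_i$ and $\lambda_+=\max_i\lambda_i$. We use $\odot$ for the entrywise product, $\preccurlyeq$ for the Loewner order, $\|\cdot\|$ for the operator norm, and $\|u\|_\Sigma^2=u^\top\Sigma u$.

**Bias-Variance Decomposition.** For $\lambda\ge0$ define
$$Q=I_d-LX,\qquad H=L^\top\Sigma L,\qquad v=\operatorname{tr}H .$$
Since $\hat\theta-\theta^*=-Q\theta^*+L\boldsymbol\epsilon$, the expected excess risk $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$ is the sum of
$$B_{\lambda,d,n}=\mathbb E\|Q\theta^*\|_\Sigma^2\qquad\text{and}\qquad V_{\lambda,d,n}=\sigma^2\,\mathbb Ev .$$

**Effective Regularization.** For $\lambda>0$ and $u\ge0$ let
$$F(u)=\lambda u+\sum_i z_i\frac{\lambda_iu}{1+\lambda_iu}.$$
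Since $F(0)=0$ and $F'\ge\lambda$, there is exactly one $\kappa>0$ with $F(1/\kappa)=1$. Set
$$a_i=\frac{\kappa}{\kappa+\lambda_i},\qquad p=\sum_i z_i(1-a_i),\qquad \delta=\sum_i z_i(1-a_i)^2 .$$
The definitions give
$$\lambda_ia_i=\kappa(1-a_i),\qquad \lambda/\kappa+p=1, \tag{1}$$
and hence
$$\lambda+\sum_i z_i\lambda_ia_i=\kappa,\qquad \lambda+\sum_i z_i\lambda_ia_i^2=\kappa(1-\delta). \tag{2}$$
In particular $\kappa\ge\kappa(1-\delta)\ge\lambda$, so $\delta<1$.

## 3 MAIN RESULT

The following is Theorem 1 of the source paper. In Item 3, $\gamma=\sum_i z_i$, as in Lemma 11 of that paper.

**Theorem 1.** *Let $\lambda>0$.*

1. *The function*
$$\rho\mapsto\log\big(\lambda+\boldsymbol\lambda^\top\rho\big)+\sum_j\Big(\rho_j-z_j\Big(\log\frac{\rho_j}{z_j}+1\Big)\Big) \tag{3}$$
*has a minimizer $\rho^*$ on $(0,\infty)^m$, and*
$$\frac{\lambda_i}{\lambda+\boldsymbol\lambda^\top\rho^*}+1-\frac{z_i}{\rho_i^*}=0\qquad(1\le i\le m). \tag{4}$$

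2. *The matrix $M=\operatorname{diag}(\boldsymbol\lambda)+(\lambda+\boldsymbol\lambda^\top\rho^*)I_m-(\mathbf z-\rho^*)\boldsymbol\lambda^\top$ is invertible, and the Jacobian $J=(\partial\rho_i^*/\partial\lambda_j)_{ij}$ equals*
$$J=M^{-1}\big((\mathbf z-\rho^*)\rho^{*\top}-\operatorname{diag}(\rho^*)\big).$$

3. *For a scalar $r_t$ and $\mathbf r=(r_1,\dots,r_m)$ let*
$$\vartheta(r_t,\mathbf r)=2r_t\sqrt{1+\|\mathbf r\|_2^2}-2r_t\sum_i\sqrt{z_i}\,r_i+\sum_i\frac{r_i^2}{\lambda_i}-\lambda r_t^2 .$$
*If $K_t\ge2/\lambda$ and $K_u\ge2\lambda_+(2+\sqrt\gamma)/\lambda$, then*
$$\max_{0\le r_t\le K_t}\min_{0\le r_i\le K_u}\vartheta=\min_{0\le r_i\le K_u}\max_{0\le r_t\le K_t}\vartheta=\max_{r_t\ge0}\min_{r_i\ge0}\vartheta=\min_{r_i\ge0}\max_{r_t\ge0}\vartheta, \tag{5}$$
*and these problems have a solution $(r_t^*,\mathbf r^*)$.*

4. *Define*
$$\mathcal B(\lambda)=\mathbf q^\top\big(\boldsymbol\lambda\odot\rho^*+J\boldsymbol\lambda^{\odot2}\big),\qquad \mathcal V(\lambda)=\sigma^2\,\frac{(\boldsymbol\lambda^{\odot2})^\top(\rho^*+J^\top\boldsymbol\lambda)}{(\lambda+\boldsymbol\lambda^\top\rho^*)^2}.$$
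*Then $\mathcal V(\lambda)=\sigma^2\sum_{i=1}^m r_i^{*2}$, and*
$$\lim B_{\lambda,d,n}=\mathcal B(\lambda),\qquad \lim V_{\lambda,d,n}=\mathcal V(\lambda),$$
$$\lim B_{0,d,n}=\lim_{\lambda\to0^+}\mathcal B(\lambda),\qquad \lim V_{0,d,n}=\lim_{\lambda\to0^+}\mathcal V(\lambda).$$

The proof also shows that $\rho^*$ and $(r_t^*,\mathbf r^*)$ are unique. All the limits are finite, except that both sides of the last equality are $+\infty$ when $\gamma=1$.

The idea is the following. Suppose the signal lies on feature $k$. To the other features it looks like independent label noise, so the error they make in fitting it is a variance term. The bias of coordinate $k$ is therefore close to a known multiple of $1+v$. On the other hand, the sum of these biases plus $n\lambda v$ is exactly $\operatorname{tr}(\Sigma Q)$. Once the diagonal of $Q$ is known, this is a linear equation for $v$.

## 4 CONCLUSION

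For Gaussian features, the limiting expected bias and variance follow from one rank-one update and two trace identities. The minimization and min-max problems in Theorem 1 are both solved explicitly by the scalar $\kappa$. The argument relies on the columns of $X$ being independent in the eigenbasis of $\Sigma$, and it concerns the expected risk. For dependent non-Gaussian columns, or for almost sure statements, we refer to the works cited in the introduction.

## REFERENCES

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review, n.d.

F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM Journal on Mathematics of Data Science*, 6(1), 2024. arXiv:2303.01372.

Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21(3), 1993.

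P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117(48), 2020.

M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116(32), 2019.

M. Belkin, D. Hsu, and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science*, 2(4), 2020.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52(6), 2024. arXiv:2210.08571.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46(1), 2018.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2), 2022.

A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 2017.

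O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151, 2011.

P. Nakkiran, P. Venkat, S. M. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

D. Richards, J. Mourtada, and L. Rosasco. Asymptotics of ridge(less) regression under general source condition. *AISTATS*, 2021. arXiv:2006.06386.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2), 1995.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework: A conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023. arXiv:2110.03922.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

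A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. arXiv:2009.14286, 2020.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800, 2020.

P. Yaskov. A short proof of the Marchenko–Pastur theorem. *Comptes Rendus Mathématique*, 354(3), 2016. arXiv:1506.04922.

## A EIGENBASIS AND SYMMETRY

Rotating the features and $\theta^*$ together changes neither the bias nor the variance. We may therefore assume $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$ and $X=Z\Sigma^{1/2}$, where $Z$ has independent $\mathcal N(0,1)$ entries. *Block $i$* is the set of indices $k$ with $s_k=\lambda_i$.

Let $U$ change the sign of one coordinate, or swap two coordinates in the same block. Then $U$ commutes with $\Sigma$, the matrix $XU$ has the law of $X$, and replacing $X$ by $XU$ replaces $Q$ by $U^\top QU$. Hence, for every $\lambda\ge0$, the matrices $\mathbb EQ$ and $\mathbb E[Q\Sigma Q]$ are diagonal, with entries constant on each block. In particular,
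$$B_{\lambda,d,n}=\sum_k\theta_k^{*2}\,\mathbb Eb_k,\qquad\text{where } b_k=\|Qe_k\|_\Sigma^2 . \tag{6}$$

## B BIAS AND VARIANCE OF THE RIDGE ESTIMATOR

Fix $\lambda>0$, and put $G=(n\lambda I_n+XX^\top)^{-1}$ and $\tau=\operatorname{tr}G$. Then
$$L=X^\top G=(n\lambda I_d+X^\top X)^{-1}X^\top,\qquad Q=n\lambda(n\lambda I_d+X^\top X)^{-1}. \tag{7}$$
Since $L^\top L=GXX^\top G\preccurlyeq G$, every design $X$ satisfies
$$0\preccurlyeq Q\preccurlyeq I_d,\qquad \|G\|\le\frac1{n\lambda},\qquad \|H\|\le\frac{\lambda_+}{n\lambda},\qquad 0\le v\le\frac{\lambda_+}{\lambda}. \tag{8}$$

Write $\xi\simeq\xi'$ if $\mathbb E|\xi-\xi'|\to0$, uniformly in the index $k$ when one is present. This relation is preserved by Lipschitz maps, by multiplication by uniformly bounded random variables, and by $\frac1n\sum_k$.

**Lemma 1 (Deleting a column).** *We have*
$$Q_{kk}\simeq\frac1{1+s_k\tau},\qquad b_k\simeq s_kQ_{kk}^2(1+v).$$

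*Proof.* Let $c=\sqrt{s_k}\,g$ be column $k$ of $X$, so that $g\sim\mathcal N(0,I_n)$. Let $X_k=X-ce_k^\top$ be the design with this column set to zero, and form $G_k,L_k,H_k$ from $X_k$. These matrices are independent of $g$.

Since $G^{-1}=G_k^{-1}+cc^\top$, we have $Gc=G_kc/(1+c^\top G_kc)$. Therefore
$$Q_{kk}=1-c^\top Gc=\frac1{1+s_k\,g^\top G_kg}, \tag{9}$$
and
$$Qe_k=e_k-(e_kc^\top+X_k^\top)Gc=Q_{kk}\,(e_k-L_kc).$$
Coordinate $k$ of $L_kc$ is zero and $\Sigma$ is diagonal, so
$$b_k=s_kQ_{kk}^2\,\big(1+g^\top H_kg\big). \tag{10}$$

By (9) and (10), it remains to show that $g^\top S_kg\simeq\operatorname{tr}S$ for $S=G$ and $S=H$. Given $X_k$, the form $g^\top S_kg$ has mean $\operatorname{tr}S_k$ and variance $2\operatorname{tr}(S_k^2)$, which is $O(1/n)$ by (8). Deleting the column changes each of $G$ and $X\Sigma X^\top$ by a matrix of rank at most one. It therefore changes $H=G(X\Sigma X^\top)G$ by a matrix of rank at most three. Hence $|\operatorname{tr}S-\operatorname{tr}S_k|\le3\|S-S_k\|=O(1/n)$, again by (8). ∎

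**Lemma 2 (Ridge limits).** *For $\lambda>0$,*
$$\lim B_{\lambda,d,n}=\frac{\sum_i\eta_i^2\lambda_ia_i^2}{1-\delta},\qquad \lim V_{\lambda,d,n}=\frac{\sigma^2\delta}{1-\delta},\qquad \lim\frac1n\mathbb E\operatorname{tr}(I_d-Q)=p .$$

*Proof.* By (7), $\operatorname{tr}(I_d-Q)=\operatorname{tr}(XX^\top G)=n-n\lambda\tau$ and $n\lambda LL^\top=Q-Q^2$. Multiplying the second equality by $\Sigma$ and taking the trace, we obtain the two exact identities
$$\lambda\tau+\frac1n\sum_k(1-Q_{kk})=1, \tag{11}$$
$$\lambda v+\frac1n\sum_kb_k=\frac1n\sum_ks_kQ_{kk}. \tag{12}$$

Substituting Lemma 1 into (11) gives $F(\tau)\simeq1=F(1/\kappa)$. Because $F'\ge\lambda$, it follows that $\tau\simeq1/\kappa$. For $k$ in block $i$, Lemma 1 now reads
$$Q_{kk}\simeq a_i,\qquad b_k\simeq\lambda_ia_i^2(1+v). \tag{13}$$
The first relation gives the third limit.

Substitute (13) into (12) and add $\lambda$ to both sides:
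$$(1+v)\Big(\lambda+\sum_iz_i\lambda_ia_i^2\Big)\simeq\lambda+\sum_iz_i\lambda_ia_i .$$
By (2), this says $1+v\simeq1/(1-\delta)$, which gives the variance. By (13), $\mathbb Eb_k\to\lambda_ia_i^2/(1-\delta)$ uniformly on block $i$, and (6) gives the bias. ∎

## C BIAS AND VARIANCE OF THE MINIMUM-NORM ESTIMATOR

In this section we write $Q_\lambda$ and $v_\lambda$ to display the penalty.

**Lemma 3 (Ridgeless limits).** *For every $\gamma>0$, the following limits exist and satisfy*
$$\lim B_{0,d,n}=\lim_{\lambda\to0^+}\lim B_{\lambda,d,n},\qquad \lim V_{0,d,n}=\lim_{\lambda\to0^+}\lim V_{\lambda,d,n}.$$
*They are finite, except that the variance limits are $+\infty$ when $\gamma=1$.*

*Proof.* We begin with two observations. First, $p<\min(1,\gamma)$, and by (1),
$$(1-p)(\gamma-p)=\lambda\sum_i\frac{z_i}{\kappa+\lambda_i}\le\frac{\lambda\gamma}{\lambda_-}.$$
Thus
$$p\to\min(1,\gamma)\qquad\text{as }\lambda\to0^+ . \tag{14}$$

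Second, suppose that $x_n(\lambda)\to x(\lambda)\in\mathbb R$ for each $\lambda>0$, and that
$$\varepsilon(\lambda):=\limsup_n|x_n(0)-x_n(\lambda)|\to0\qquad\text{as }\lambda\to0^+ . \tag{15}$$
Both $\liminf_n x_n(0)$ and $\limsup_n x_n(0)$ lie within $\varepsilon(\lambda)$ of $x(\lambda)$. They are therefore finite and equal, and $x(\lambda)$ tends to their common value. So in the finite cases it suffices to verify (15).

**Bias.** Let $\Delta=Q_\lambda-Q_0$. Since $Q_0$ is the orthogonal projection onto $\ker X$, (7) gives $0\preccurlyeq\Delta\preccurlyeq I_d$, and so $\Delta^2\preccurlyeq\Delta$. By Appendix A, $\mathbb E\Delta$ is diagonal and constant on blocks. Starting from the triangle inequality in $L^2$, we get
$$\Big(\sqrt{B_{\lambda,d,n}}-\sqrt{B_{0,d,n}}\Big)^2\le\mathbb E\|\Delta\theta^*\|_\Sigma^2\le\lambda_+\,\theta^{*\top}(\mathbb E\Delta)\theta^*\le\lambda_+\|\theta^*\|_2^2\,\frac{\mathbb E\operatorname{tr}\Delta}{\min_id_i}.$$
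Almost surely $X$ has rank $\ell=\min(n,d)$, so $\operatorname{tr}\Delta=\ell-\operatorname{tr}(I_d-Q_\lambda)$. By Lemma 2, $\frac1n\mathbb E\operatorname{tr}\Delta\to\min(1,\gamma)-p$. Now (14) gives (15) for $x_n(\lambda)=\sqrt{B_{\lambda,d,n}}$.

**Variance.** Let $\mu_1\ge\dots\ge\mu_\ell>0$ be the nonzero eigenvalues of $X^\top X$, with orthonormal eigenvectors $u_j$. For every $\lambda\ge0$, the singular value decomposition gives $v_\lambda=\sum_j\|u_j\|_\Sigma^2\,\mu_j/(\mu_j+n\lambda)^2$. Hence, for $\lambda>0$,
$$v_0-v_\lambda=\sum_j\|u_j\|_\Sigma^2f(\mu_j),\qquad f(\mu)=\frac1\mu\Big(1-\frac{\mu^2}{(\mu+n\lambda)^2}\Big).$$
Both factors of $f$ are positive and decreasing, so $f$ is too. In particular $v_0\ge v_\lambda$.

Suppose $\gamma=1$. The Cauchy–Schwarz inequality gives $p^2\le\delta<1$, so $\delta\to1$ as $\lambda\to0^+$ by (14). Since $\liminf\mathbb Ev_0\ge\delta/(1-\delta)$ for every $\lambda>0$, both variance limits are $+\infty$.

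Suppose $\gamma\ne1$. Mark with a tilde the quantities attached to the design $\tilde X=\sqrt{\lambda_-}\,Z$ and its covariance $\lambda_-I_d$. This is our model with a single block. From $XX^\top\succcurlyeq\tilde X\tilde X^\top$ we get $\mu_j\ge\tilde\mu_j$, and therefore
$$0\le v_0-v_\lambda\le\lambda_+\sum_jf(\tilde\mu_j)=\frac{\lambda_+}{\lambda_-}\,(\tilde v_0-\tilde v_\lambda). \tag{16}$$

We compute the limiting means of both terms on the right. Put $\omega=\min(\gamma,1/\gamma)<1$. We have $\tilde v_0=\operatorname{tr}W^{-1}$, where $W$ is whichever of $ZZ^\top$ and $Z^\top Z$ has size $\ell$. This is the Gram matrix of $\ell$ independent standard Gaussian vectors in dimension $\max(n,d)$. By the Schur complement formula, $1/(W^{-1})_{jj}$ is the squared distance from the $j$th vector to the span of the others, and so has law $\chi^2_{|n-d|+1}$. Since $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$, for large $n$ we have
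$$\mathbb E\tilde v_0=\frac{\min(n,d)}{|n-d|-1}\to\frac{\omega}{1-\omega}.$$
On the other hand, Lemma 2 gives $\mathbb E\tilde v_\lambda\to\tilde\delta/(1-\tilde\delta)$. With a single block $\tilde\delta=\tilde p^2/\gamma$, which tends to $\omega$ as $\lambda\to0^+$ by (14). Taking expectations in (16) proves (15) for $x_n(\lambda)=\mathbb Ev_\lambda$. ∎

## D PROOF OF THEOREM 1

What remains is deterministic: we express the optimizers in Theorem 1 through $\kappa$.

### D.1 Proof of Item 1

The first term of (3) is at least $\log\lambda$. The $j$th summand is nonnegative and tends to $+\infty$ as $\rho_j\to0$ or $\rho_j\to\infty$. So a minimizer exists, and the vanishing of the gradient there is (4).

Put $h=\lambda+\boldsymbol\lambda^\top\rho^*$. Then (4) says $\rho_i^*=z_ih/(h+\lambda_i)$. Substituting this into the definition of $h$ gives $F(1/h)=1$, so $h=\kappa$. The minimizer is thus unique, with
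$$\rho_i^*=z_ia_i,\qquad \lambda+\boldsymbol\lambda^\top\rho^*=\kappa . \tag{17}$$

### D.2 Proof of Item 2

Since $F'>0$, the implicit function theorem shows that $\kappa$, and hence $\rho^*$, is smooth in $\boldsymbol\lambda$. Write (4) as $(\lambda+\boldsymbol\lambda^\top\rho^*)(\mathbf z-\rho^*)=\boldsymbol\lambda\odot\rho^*$. Differentiating in $\boldsymbol\lambda$ gives $MJ=(\mathbf z-\rho^*)\rho^{*\top}-\operatorname{diag}(\rho^*)$. The matrix $M$ is a rank-one perturbation of a diagonal matrix, so by (17),
$$\det M=\Big(1-\sum_i\frac{\lambda_iz_i(1-a_i)}{\lambda_i+\kappa}\Big)\prod_i(\lambda_i+\kappa)=(1-\delta)\prod_i(\lambda_i+\kappa)>0 .$$

### D.3 Proof of Item 3

Let $\alpha=(1-\delta)^{-1/2}$, and define
$$r_t^*=\alpha/\kappa,\qquad r_i^*=\alpha\sqrt{z_i}\,(1-a_i).$$
Then
$$\|\mathbf r^*\|_2^2=\frac{\delta}{1-\delta},\qquad \sqrt{1+\|\mathbf r^*\|_2^2}=\alpha . \tag{18}$$
By (1), the partial derivatives of $\vartheta$ at this point are
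$$\frac{\partial\vartheta}{\partial r_t}=2\alpha\Big(1-p-\frac\lambda\kappa\Big)=0,\qquad \frac{\partial\vartheta}{\partial r_i}=2\alpha\sqrt{z_i}\Big(\frac{1-a_i}{\lambda_i}-\frac{a_i}{\kappa}\Big)=0 .$$
The function $\vartheta$ is strongly concave in $r_t$, and strongly convex in $\mathbf r$ when $r_t\ge0$. So all the inner extrema in (5) are attained, and
$$\vartheta(r_t,\mathbf r^*)<\vartheta(r_t^*,\mathbf r^*)<\vartheta(r_t^*,\mathbf r)\qquad\text{for }r_t\ne r_t^*,\ \mathbf r\ne\mathbf r^* .$$

This strict saddle point lies in the box. Indeed, $\kappa^2(1-\delta)\ge\lambda^2$ by (2), so
$$0<r_t^*\le\frac1\lambda\le K_t,\qquad 0<r_i^*=\sqrt{z_i}\,\lambda_ia_i\,r_t^*\le\frac{\lambda_+\sqrt\gamma}{\lambda}\le K_u .$$
All four problems in (5) therefore have the value $\vartheta(r_t^*,\mathbf r^*)$ and the unique solution $(r_t^*,\mathbf r^*)$.

### D.4 Proof of Item 4

Consider the operator $\mathcal D=\sum_j\lambda_j^2\,\partial/\partial\lambda_j$, and put $w=\mathcal D\kappa/\kappa^2$. By (17) and the product rule,
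$$\mathcal V(\lambda)=\sigma^2w,\qquad \mathcal B(\lambda)=\sum_i\frac{\eta_i^2}{z_i\lambda_i}\,\mathcal D(\lambda_i\rho_i^*).$$
We have $\lambda_i\rho_i^*=z_i(1/\lambda_i+1/\kappa)^{-1}$, while $\mathcal D(1/\lambda_i)=-1$ and $\mathcal D(1/\kappa)=-w$. Hence
$$\mathcal D(\lambda_i\rho_i^*)=z_i\lambda_i^2a_i^2(1+w).$$
Summing over $i$ and using (1) and (17) gives $\kappa^2w=\kappa^2\delta(1+w)$, that is, $1+w=1/(1-\delta)$. Together with (18), this yields
$$\mathcal B(\lambda)=\frac{\sum_i\eta_i^2\lambda_ia_i^2}{1-\delta},\qquad \mathcal V(\lambda)=\frac{\sigma^2\delta}{1-\delta}=\sigma^2\sum_{i=1}^m r_i^{*2}.$$
These are the ridge limits of Lemma 2, and Lemma 3 gives the two ridgeless limits. This proves Theorem 1. ∎
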